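\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\SNM}[2]{\ensuremath{#1}\textsc{-SNM-}\ensuremath{#2}}
\newcommand{\Sig}{\textsc{SignificantOnly}}
\newcommand{\RKotH}{\textsc{RKotH}}

\title{Short Proofs of Approximate Strategy-Proofness\\ for Collusions of Size at Most Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tournament rule turns the results of a round robin among $n$ teams into a lottery over winners. It is \SNM{k}{\alpha} if no set of at most $k$ teams can raise its chance of winning by more than $\alpha$ by fixing its internal matches. Mik\v{s}an\'ik, Schvartzman and Soukup showed that their \Sig{} rule, defined for $n\ge 6$, is Condorcet-consistent, monotone, \SNM{2}{1/3} and \SNM{3}{1/2}, and that both constants are tight for the rule. We give a short, self-contained proof of this theorem. Its two case analyses of manipulations are replaced by one argument, which shows that $k\le 3$ teams gain at most $k/6$. Independently, we show by a brief induction that the older Randomized King-of-the-Hill rule has the same four properties for every $n$.
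\end{abstract}

\section{Introduction}

Suppose that each of $n$ teams has played each of the others once, and that an organizer has to name a champion, possibly at random. Three requirements on the organizer's rule are standard.
\begin{enumerate}
\item An undefeated team is the champion with certainty (\emph{Condorcet-consistency}).
\item Throwing a match never helps the team that throws it (\emph{monotonicity}).
\item A set of at most $k$ teams that fixes its internal matches raises the probability of containing the champion by at most $\alpha$ (the rule is \SNM{k}{\alpha}).
\end{enumerate}
The first and third requirements conflict when $k=2$ and $\alpha=0$~\cite{AK}, so one looks for the least achievable $\alpha$. For $k=2$ it is $1/3$~\cite{SSW}, and Randomized King-of-the-Hill (\RKotH) is one rule that attains it~\cite{SWZZ}. For $k=3$ it is at least $2/5$~\cite{SSW}. Dinev and Weinberg~\cite{DW} obtained $31/60$, and the main theorem of Mik\v{s}an\'ik, Schvartzman and Soukup~\cite{MSS} gives $1/2$, the best value we know of. Our first contribution is a simpler proof of that theorem.

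\begin{restatable}[\cite{MSS}]{theorem}{thmsig}\label{thm:sig}
For every $n\ge 6$, the \Sig{} rule is Condorcet-consistent, monotone, \SNM{2}{1/3} and \SNM{3}{1/2}. Neither constant can be lowered for this rule.
\end{restatable}

The condition $n\ge6$ is part of the rule's definition in~\cite{MSS}. The proof there treats two and three colluders separately. Each time, it branches on the class of the manipulated tournament and then on the probabilities that the colluders receive in it. We instead read $1/3$ and $1/2$ as $2/6$ and $3/6$, and bound the gain one team at a time. Unless the colluders can make one of their number undefeated, at most one of them can end up with a single loss, and each of the others gains at most $1/6$. Only that one team needs further thought. A closed formula for the probability of the weakest teams also shortens the proof of monotonicity.

Our second contribution shows that these guarantees do not require a specially designed rule. It is not used in the proof of Theorem~\ref{thm:sig}.

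\begin{restatable}{theorem}{thmking}\label{thm:king}
For every $n$, the \RKotH{} rule is Condorcet-consistent, monotone, \SNM{2}{1/3} and \SNM{3}{1/2}. For $n\ge4$, neither constant can be lowered for this rule.
\end{restatable}

The first three properties are known~\cite{SWZZ,PSX}. To our knowledge, the bound for three teams is new.

\subsection{Related Work}

The closest work is~\cite{MSS}. The \Sig{} rule, the notion of a minimal winning group, and Lemmas~\ref{lem:count} and~\ref{lem:mass} below, with the ideas of their proofs, come from that paper. So does the observation that colluders cannot alter a group led by someone else. We prove all of these facts again. The simplification lies in formula~\eqref{eq:s} and in the proofs of Lemmas~\ref{lem:gain} and~\ref{lem:mono}.

For Theorem~\ref{thm:king} we condition on the first random choice and apply induction. This method was used for the Randomized Death Match rule by Dinev and Weinberg~\cite{DW}, and recently by Ding, Li and Wang~\cite{DLW}. Our treatment of two colluders is an inductive form of the argument in~\cite{SWZZ}. The tournaments witnessing tightness in both theorems are taken from~\cite{SSW}. Stronger notions of resistance to two colluders are studied in~\cite{PSX,DLW}.

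\section{Notation}

A \emph{tournament} $T$ specifies the winner of the match between any two of the teams $1,\dots,n$. Let $\delta^-(i,T)$ be the set of teams that beat $i$. If it is empty, $i$ is the \emph{Condorcet-winner}. A \emph{rule} $r$ gives each team a probability $r_i(T)$ of winning, and $r_S(T):=\sum_{i\in S}r_i(T)$.

\begin{definition}
A rule is \emph{Condorcet-consistent} if a Condorcet-winner always gets probability $1$. It is \emph{monotone} if $r_a(T')\le r_a(T)$ whenever $T'$ arises from $T$ by turning a win of $a$ into a loss.
\end{definition}

Repeating the last inequality covers a team that throws several matches.

\begin{definition}
Tournaments $T,T'$ are \emph{$S$-adjacent} if they agree on all matches except possibly those inside $S$. A rule is \SNM{k}{\alpha} if the \emph{gain} $r_S(T')-r_S(T)$ is at most $\alpha$ whenever $|S|\le k$ and $T,T'$ are $S$-adjacent.
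\end{definition}

Given $S$, we call its teams \emph{members} and all other teams \emph{outsiders}. The \emph{partners} of a member are the other members. If $|S|\le1$, then $T=T'$ and the gain is zero. Primed symbols always refer to $T'$.

\section{Analysis for the \Sig{} Rule}

The rule favors the small sets of teams that could collude to create a Condorcet-winner.

\begin{definition}
The \emph{group led by $i$} is $G_i:=\{i\}\cup\delta^-(i,T)$. Groups of size two and three are called \emph{pairs} and \emph{triples}. If $T$ has no Condorcet-winner, let $p$ be the number of pairs, $P$ the union of all pairs, and $Q$ the union of all pairs and triples.
\end{definition}

In the language of~\cite{MSS}, pairs and triples are the minimal winning groups, and $Q$ is the set of significant teams. A group determines its leader, who loses to everyone else in it. Any two groups intersect, because the winner of the match between their leaders lies in both.

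\begin{lemma}\label{lem:count}
If $T$ has no Condorcet-winner, then $|Q|\le 6-p$, and $|P|=0,2,3$ for $p=0$, $p=1$, $p\ge2$, respectively.
\end{lemma}

\begin{proof}
Let $L$ be a set of $\ell$ teams. The winner of each match inside $L$ lies in the loser's group as well as in its own, so
\[
\Big|\bigcup_{i\in L}G_i\Big|\le\sum_{i\in L}|G_i|-\binom{\ell}{2}.
\]
For the leaders of all pairs and triples this gives $|Q|\le 3\ell-p-\binom{\ell}{2}\le6-p$. For the leaders of the pairs it gives $|P|\le 2p-\binom p2\le3$, and two distinct pairs already cover three teams.
\end{proof}

\begin{definition}[\Sig{} Rule~\cite{MSS}]
Let $n\ge6$. A Condorcet-winner gets probability $1$. If there is none, each team in $P$ gets $1/3$, each team in $Q\setminus P$ gets
\[
q:=\begin{cases}1/6&\text{if }p=0,\\ 1/9&\text{if }p=1,\\ 0&\text{if }p\ge2,\end{cases}
\]
and the teams outside $Q$ share the remaining probability equally.
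\end{definition}

In particular, the rule is uniform when $Q=\emptyset$. Throughout this section, $r$ denotes this rule.

For each of the three values of $q$, the remaining probability equals $q\,(6-p-|Q|)$. By Lemma~\ref{lem:count} this is non-negative, and it vanishes if $Q$ contains all $n\ge6$ teams. So the rule is well defined, and a team outside $Q$ gets
\begin{equation}\label{eq:s}
s=q\cdot\frac{6-p-|Q|}{n-|Q|}.
\end{equation}
Since $n\ge 6$, we have $s\le q$, and for fixed $p$ the value $s$ is non-increasing in $|Q|$. If $p=1$, then $|Q|\ge2$ and hence $s\le\frac19\cdot\frac34=\frac1{12}$.

\thmsig*

\begin{lemma}\label{lem:mass}
Every group $G$ with $|G|\le3$ satisfies $r_G(T)\ge1-|G|/6$.
\end{lemma}

\begin{proof}
A Condorcet-winner lies in every group, so suppose there is none. A pair gets $2/3$. A triple gets $1/2$ if $p=0$. If $p=1$, it meets the pair and gets at least $1/3+2/9$. If $p\ge2$, then $|Q|\le4$, so it contains two of the three teams of $P$ and gets at least $2/3$.
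\end{proof}

The next lemma gives both manipulability bounds.

\begin{lemma}\label{lem:gain}
If $|S|=k\in\{2,3\}$ and $T,T'$ are $S$-adjacent, then $r_S(T')-r_S(T)\le k/6$.
\end{lemma}

\begin{proof}
If some member beats every outsider, then its group lies in $S$, and $r_S(T)\ge1-k/6$ by Lemma~\ref{lem:mass}. So assume that every member loses to an outsider. \emph{Groups led by outsiders are the same in $T$ and $T'$.} In particular, a Condorcet-winner of either tournament is an outsider who wins both, and the gain is zero. So assume that there is none.

A member who leads a pair in $T'$ has its only loss against an outsider. It therefore beats all its partners in $T'$, and its pair contains none of them. Thus at most one member leads a pair in $T'$. \emph{Every other member gains at most $q'$}: either it is outside $P'$ and gets at most $q'$ in $T'$, or it lies in a pair led by an outsider and gets $1/3$ in both tournaments.

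If no member leads a pair in $T'$, the total gain is at most $kq'\le k/6$. If one does and $p'\ge2$, then $q'=0$ and the total gain is at most $1/3\le k/6$. We are left with a member $a$ who leads the only pair of $T'$. Here $r_S(T')\le\frac13+\frac{k-1}{9}\le\frac{k+1}{6}$, so we may assume that $r_S(T)<1/6$.

Now $T$ has no pair: one led by a member would give $r_S(T)\ge1/3$, and one led by an outsider would be a second pair of $T'$. So all teams of $Q$ get $1/6$ in $T$, which forces $S\cap Q=\emptyset$. Hence every member has at least three losses in $T$. As $a$ loses to just one outsider, $k=3$ and both partners beat $a$ in $T$. Each partner must then lose to at least two outsiders, and in $T'$ it also loses to $a$. Consequently no member leads a triple in $T'$, while the triples led by outsiders avoid $S$, as they do in $T$. Both partners are therefore outside $Q'$, and $r_S(T')\le\frac13+2\cdot\frac1{12}=\frac12=k/6$.
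\end{proof}

\begin{lemma}\label{lem:mono}
The \Sig{} rule is monotone.
\end{lemma}

\begin{proof}
Let $a$ beat $b$ in $T$, and reverse this match to obtain $T'$. A Condorcet-winner of $T'$ is not $a$, and gives $r_a(T')=0$. A Condorcet-winner of $T$ either is $a$, and gives $r_a(T)=1$, or remains one in $T'$. So assume that neither tournament has one.

The reversal adds $b$ to $G_a$, removes $a$ from $G_b$, and changes no other group. Thus the groups of $T$ that avoid $a$ are unchanged. Moreover, a group containing $a$ in $T'$ also contained $a$ in $T$ and has not shrunk, so $a$ cannot enter $P$ or $Q$.
\begin{itemize}
\item If $a\in P$, then $r_a(T')\le1/3=r_a(T)$.
\item If $a\in Q\setminus P$, then all pairs survive. So $p'\ge p$ and $r_a(T')\le q'\le q=r_a(T)$.
\item If $a\notin Q$, then all pairs and triples survive, so $Q\subseteq Q'$. No pair is created, since $G_a$ and $G_b$ have size at least four in $T$. So $p'=p$, and $r_a(T')=s'\le s=r_a(T)$ by~\eqref{eq:s}.\qedhere
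\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sig}]
Condorcet-consistency holds by definition, so by Lemmas~\ref{lem:gain} and~\ref{lem:mono} only tightness remains. For $k\in\{2,3\}$, place $2k-1$ teams on a circle. Let each beat the next $k-1$ teams on the circle and all teams off it. The groups of size at most three are exactly those led from the circle, and they have size $k$. Each team on the circle gets $1/3$ if $k=2$, and $1/6$ if $k=3$. In both cases such a group gets $1-k/6$, and it gains $k/6$ by making its leader undefeated.
\end{proof}

\section{Analysis for the \RKotH{} Rule}

\begin{definition}[\RKotH{} Rule~\cite{SWZZ}]
Choose a \emph{prince} uniformly from the remaining teams. If no remaining team beats the prince, the prince wins. Otherwise, keep only the teams that beat the prince, and repeat.
\end{definition}

An undefeated team is never eliminated, so the rule is Condorcet-consistent. For the same reason, stopping as soon as a remaining team beats all other remaining teams, as in~\cite{SWZZ}, gives the same rule. In this section $r$ denotes \RKotH.

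\thmking*

The gain is an average over the first prince. The idea is to offset the princes who help the colluders against outsiders who eliminate some of them.

\begin{proof}
\textbf{Monotonicity.} Let $a$ beat $b$ in $T$, and reverse this match to obtain $T'$. If the first prince is $a$ or $b$, then $a$ cannot win in $T'$. Any other first prince leaves the same teams in both tournaments. So $r_a(T')\le r_a(T)$ by induction on $n$.

\medskip\noindent
\textbf{Manipulability.} Put $\alpha_0=\alpha_1=0$, $\alpha_2=1/3$ and $\alpha_3=1/2$. We show by induction on $n$ that a set $S$ of size $k\le3$ gains at most $\alpha_k$. This is clear for $k\le1$. Let $g_x\le1$ be the gain of $S$ conditioned on $x$ being the first prince. The gain of $S$ is the average of $g_x$ over all teams.

An outsider $y$ who beats $j$ members leaves the same teams in $T$ and $T'$, and $k-j$ of them are members. By induction, $g_y\le\alpha_{k-j}\le\alpha_k$. It thus suffices to find a set $X\supseteq S$ on which $g$ has average at most $\alpha_k$.

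For a member $x$, let $O_x$ be the set of outsiders who beat $x$. Then
\begin{equation}\label{eq:pos}
g_x>0\quad\Longrightarrow\quad O_x\ne\emptyset\ \text{ and some partner beats $x$ in $T'$.}
\end{equation}
Indeed, let $x$ be the first prince. If $O_x=\emptyset$, then $S$ surely wins in $T$. If $O_x\neq\emptyset$ and no partner beats $x$ in $T'$, then $S$ surely loses in $T'$.

Let $k=2$. By~\eqref{eq:pos}, at most one member $x$ has $g_x>0$. If none does, take $X=S$. Otherwise take $X=S\cup\{y\}$ with $y\in O_x$. Since $g_y\le0$, the average is at most $1/3$. Now let $k=3$.

\smallskip
\emph{Case 1: no outsider beats two members.} Suppose that the first prince is a member $x$ who loses to a partner in $T$. Then some member remains in $T$, and every remaining member beats every remaining outsider. So $S$ surely wins in $T$, and $g_x\le0$. At least two members lose to a partner in $T$, so $X=S$ works.

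\smallskip
\emph{Case 2: an outsider $y$ beats at least two members.} Then $g_y\le0$. If some member $x$ has $g_x\le0$, then $X=S\cup\{y\}$ works. Otherwise, by~\eqref{eq:pos}, $S$ is a cycle in $T'$. Name the members so that in $T'$ team $a$ beats $b$, $b$ beats $c$, and $c$ beats $a$, and so that $y$ beats $a$ and $b$.

In $T'$, prince $c$ leaves $O_c\cup\{b\}$, where $O_c\ne\emptyset$. Since $g_c>0$, team $b$ can still win, so it beats some $z\in O_c$. Prince $b$ leaves $O_b\cup\{a\}$, and $S$ loses if the next prince is $a$ or $y$. With $t=|O_b|$, this gives
\[
g_b\le1-\frac{2}{t+1}\le\frac t6 ,
\]
where the last inequality says that $(t-2)(t-3)\ge0$. Take $X=S\cup O_b\cup\{z\}$, which has $t+4$ teams. Each of its $t$ outsiders other than $y$ beats a member, and so has $g\le1/3$. Therefore
\[
\sum_{x\in X}g_x\le 2+\frac t6+\frac t3=\frac{|X|}{2}.
\]

\medskip\noindent
\textbf{Tightness.} Adding teams that lose to all original teams changes no probability, since the first original prince is uniform and eliminates all added teams. On a cycle of three teams, any two gain $1/3$. Finally, let $b$ beat $c$, let both beat $a$, and let $y$ beat $b$ and $c$ but lose to $a$. Then $\{a,b,c\}$ wins exactly when the first prince is $a$ or $y$. It gains $1/2$ by making $a$ undefeated.
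\end{proof}

\section{Conclusion and Future Directions}

The two manipulability bounds for \Sig{} are the cases $k=2,3$ of the single bound $k/6$, and \RKotH{} attains both of them as well. Since $1/2$ is tight for both rules, narrowing the gap to the lower bound $2/5$ from above requires a different rule. It would also be interesting to know what the induction for \RKotH{} gives for four or more colluders.

\end{document}
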